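# NEARLY MINIMAX ESTIMATION OF DISTRIBUTION FUNCTIONS WITH MISSING DATA UNDER STOCHASTIC ORDERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response is missing at random given a covariate in a partially ordered space, and is stochastically increasing in that covariate. No smoothness is assumed, and the response probability, though positive, may be arbitrarily small. Let $\rho_N$ be the expected Euclidean norm of the Horvitz-Thompson weights plus the expected largest total weight of a set of pairwise incomparable respondents. One estimator, which has no tuning constant and uses the covariates only through their order relations, has Kolmogorov risk $O(\rho_N\log N)$ and yields a finite-sample confidence band. Conversely, fix any covariate law and response probability, and allow the first to be at most doubled and the second at most halved. If the expected size of the largest incomparable set among $n$ covariates is $O(n^{1-\zeta})$ for some $\zeta>0$, no estimator has maximum risk of smaller order than $\rho_N/\log^5N$. For a scalar covariate, our estimator attains the nonparametric efficiency bound whenever the reciprocal response probability is integrable. For covariates with bounded density on $[0,1]^d$ and response probability bounded away from zero, the root-$N$ rate is attainable if and only if $d\le2$.

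*Key words and phrases:* Antichain, confidence band, Dilworth's theorem, incomplete data, minimax risk, missing at random, quantile estimation, stochastic order, weak overlap.

## 1. Introduction

Let

$$(X_i,Y_i,\delta_i),\qquad i=1,\ldots,N,\tag{1.1}$$

be independent copies of $(X,Y,\delta)$. The covariate $X_i$ and the indicator $\delta_i$ are always recorded, while the real response $Y_i$ is recorded only when $\delta_i=1$. We wish to estimate the distribution function $G$ of $Y$ when the responses are missing at random (MAR) with unknown response probability $p(x)$.

Following the work of Cheng (1994) on the mean, Cheng and Chu (1996) sought a distribution-free solution. They imputed a kernel estimate of the conditional distribution and proved uniform consistency and asymptotic normality. Their theory needs differentiability conditions, a bandwidth, and either a lower bound on the density of the respondents or a trimming sequence. Their simulations suggested that the smoothness of $p$ matters little, and that the trouble lies in regions with few respondents. They tried a nearest-neighbor repair there and left its calibration open. This raises the question studied here. Which feature of the covariate law and the response mechanism determines how well $G$ can be estimated, and can one procedure reach that accuracy without knowing either?

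Some structure is needed for any uniformly consistent estimation (Robins and Ritov (1997)). The usual choice is smoothness, for which minimax rates were studied by Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) and Robins, Li, Mukherjee, Tchetgen Tchetgen and van der Vaart (2017), with $p$ bounded away from zero. Without that bound the root-$N$ rate can be lost (Khan and Tamer (2010)).

The examples of Cheng and Chu suggest a different structure. In a follow-up test or a second medical examination, a higher baseline value makes a higher follow-up value more likely, and the same is true of their simulation model. We therefore assume only that $Y$ is stochastically increasing in $X$ for a given partial order. This is the model of isotonic distributional regression (Henzi, Ziegel and Gneiting (2021)). Han, Wang, Chatterjee and Samworth (2019) showed that sets of incomparable design points limit the estimation of a monotone regression function.

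Our estimator belongs to the family of minimax linear, or balancing, estimators (Donoho (1994), Kallus (2020), Armstrong and Kolesár (2021), Hirshberg and Wager (2021)), and that principle is not new. The finite-sample optimality theory for this family is conditional on the covariates and the indicators. It lets the least favorable regression function depend on who responded, so it does not give a lower bound under random sampling. Mou, Ding, Wainwright and Bartlett (2023) obtained instance-dependent optimal rates without overlap for regression functions in a reproducing kernel Hilbert space. We know of no corresponding result under order restrictions.

Section 2 gives a confidence band and bounds the risk by an explicit quantity $\rho_N$, for every partial order, covariate law and positive response probability. Section 3 derives the limit laws of Cheng and Chu without smoothness, bandwidth or trimming, assuming $E[1/p(X)]<\infty$ and either a total order or light antichains. The main result is in Section 4. Under a growth condition on antichains, $\rho_N$ is the minimax risk, up to powers of $\log N$, over a class built around any given covariate law and response mechanism. The exact logarithmic factor is not determined. The combinatorial part of the lower bound is proved in the Appendix.

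## 2. Estimation of the Distribution Function

Let $X$ have law $F$ on a Polish space $\mathcal X$ with a partial order $\preceq$. Throughout we assume $N\ge2$ and the MAR relation

$$P(\delta=1\mid X,Y)=p(X).\tag{2.1}$$

Write $G(y|x)$ for the conditional distribution function of $Y$. A set $U$ is an *upper set* if $x\in U$ and $x\preceq z$ imply $z\in U$. We use the following conditions:

(1) the order is a Borel subset of $\mathcal X^2$, and countably many Borel upper sets separate the points of $\mathcal X$;

(2) $G(y|x)\ge G(y|z)$ for all $y$ whenever $x\preceq z$;

(3) $p(x)>0$ for all $x$.

Condition (1) is a measurability requirement and is always in force. It holds for the coordinatewise order on $\mathbb R^d$, for any order on a countable set, and for products of these. Unordered categories are therefore allowed. The letters $c$ and $C$ denote positive absolute constants whose values may change, and $\|\cdot\|$ is the Euclidean norm.

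A set of sample units is a *chain* if their covariates are pairwise comparable, and an *antichain* if no two are comparable. Tied units are comparable, and we order them by their indices. The *width* of a sample is the size of its largest antichain. Let $W(n)$ be the expected width of $n$ draws from $F$. For a nonnegative vector $v$, let $A(v)$ be the maximum of $\sum_{i\in\mathcal A}v_i$ over antichains $\mathcal A$. With the Horvitz-Thompson (1952) weights $a_i=\delta_i/\{Np(X_i)\}$, define

$$V_N=E\|a\|,\qquad \Omega_N=E\,A(a),\qquad \rho_N=\rho_N(F,p)=V_N+\Omega_N.\tag{2.2}$$

Since $E(a_i\mid X_1,\ldots,X_N)=1/N$, both terms are at most one, and Jensen's inequality gives

$$V_N\ge N^{-1/2},\qquad \Omega_N\ge W(N)/N\ge1/N.\tag{2.3}$$

The estimator does not use $a$. Define the discrepancy of a weight vector $\gamma$ by

$$D(\gamma)=\sup_U\Big|\sum_{i=1}^N(\gamma_i-N^{-1})I(X_i\in U)\Big|,$$

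where $U$ ranges over upper sets. Let $\widehat\gamma$ minimize $D(\gamma)^2+\|\gamma\|^2$ over probability vectors supported on the respondents, and put

$$\widehat G(y)=\sum_{i=1}^N\widehat\gamma_iI(Y_i\le y).\tag{2.4}$$

If nobody responds, let $\widehat G$ be any fixed distribution function and read $D(\widehat\gamma)$ and $\|\widehat\gamma\|$ as one. The minimization is a strictly convex problem involving only the indicators and the order relations among the $X_i$. Evaluating $D$ is a maximum closure problem, which can be solved by network flow (Picard (1976)).

**Theorem 2.1.** *Assume Condition* (2). *For every $t>0$,*

$$P\Big\{\sup_y|\widehat G(y)-G(y)|>D(\widehat\gamma)+(8+2t)\|\widehat\gamma\|\Big\}\le2e^{-2t^2}.\tag{2.5}$$

*If Condition* (3) *also holds, then*

$$E\sup_y|\widehat G(y)-G(y)|\le E\{D(\widehat\gamma)+8\|\widehat\gamma\|\}\le C(V_N+\Omega_N\log N).\tag{2.6}$$

Two lemmas are needed. The first is a standard bound for weighted empirical processes (cf. Marcus and Zinn (1984)).

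**Lemma 2.1.** *Let $Y_i$ be independent with distribution functions $G_i$, let $\gamma\in\mathbb R^N$, and put $Z=\sup_y|\sum_i\gamma_i\{I(Y_i\le y)-G_i(y)\}|$. Then $EZ\le4\|\gamma\|$ and $P\{Z>(4+t)\|\gamma\|\}\le e^{-2t^2}$.*

**Proof.** Symmetrization gives $EZ\le2E\sup_y|\sum_i\epsilon_i\gamma_iI(Y_i\le y)|$ with independent random signs $\epsilon_i$. Given the $Y_i$, the sums are partial sums taken in increasing order of $Y_i$. Doob's $L^2$ inequality bounds their expected maximum modulus by $2\|\gamma\|$. Changing $Y_i$ changes $Z$ by at most $|\gamma_i|$, so the bounded differences inequality gives the tail bound. $\square$

The second lemma shows that a small relative change of the Horvitz-Thompson weights balances all upper sets at once.

**Lemma 2.2.** *Assume Condition* (3), *and let $0<\varepsilon\le1$. There are weights $\gamma$, depending on $p$ and the $(X_i,\delta_i)$, such that*

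$$0\le\gamma_i\le(1+\varepsilon)a_i\quad\text{and}\quad E\,D(\gamma)\le C\varepsilon^{-2}\Omega_N\log N.$$

**Proof.** Dilworth's (1950) theorem states that a finite partially ordered set can be partitioned into as many chains as its width. We use the weighted form. Given positive numbers $v_i$, there are chains $\mathcal C_l$ and numbers $\lambda_l\ge0$ with

$$\sum_{l:\,i\in\mathcal C_l}\lambda_l=v_i,\qquad\sum_l\lambda_l=A(v).\tag{2.7}$$

For integer $v_i$, this follows on replacing element $i$ by $v_i$ mutually incomparable copies. Scaling and a limit give the general case, since there are finitely many chains.

Given the covariates, draw an independent copy $\delta'$ of the indicator vector, with weights $a_i'=\delta_i'/\{Np(X_i)\}$. Let $\mathcal E=\{i:\delta_i+\delta_i'=1\}$. Conditionally on the covariates and on $\delta+\delta'$, the $\delta_i$ with $i\in\mathcal E$ are independent fair coins. Apply (2.7) on $\mathcal E$ with $v_i=1/\{Np(X_i)\}$, choosing the chains without reference to these coins. Since $v=a+a'$ on $\mathcal E$, we have $\sum_l\lambda_l\le A(a)+A(a')$.

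Cut each chain into consecutive blocks of $b=\lceil18\varepsilon^{-2}\log N\rceil$ units, leaving a remainder of fewer than $b$. Call a block with $r$ respondents *regular* if $|r-b/2|\le\varepsilon b/6$. A regular block has $(b-r)/r\le1+\varepsilon$. By Hoeffding's inequality, a block is irregular with conditional probability at most $2/N$.

Put $u_{li}=\delta_i(b-r)/r$ if $i$ lies in a regular block of $\mathcal C_l$, and $u_{li}=\delta_i$ for the other $i\in\mathcal C_l$. Define

$$\gamma_i'=\sum_{l:\,i\in\mathcal C_l}\lambda_lu_{li}\quad(i\in\mathcal E),\qquad\gamma_i'=a_i=a_i'\quad(i\notin\mathcal E).$$

Then $0\le\gamma_i'\le(1+\varepsilon)a_i$, and for every upper set $U$,

$$\sum_i(\gamma_i'-a_i')I(X_i\in U)=\sum_l\lambda_l\sum_{i\in\mathcal C_l}(u_{li}-\delta_i')I(X_i\in U).\tag{2.8}$$

The set $U$ meets each chain in a terminal segment, so it cuts at most one block of that chain. A regular block inside $U$ contributes zero to the inner sum. The cut block, the remainder and each irregular block contribute at most $b$ in absolute value. Also $\sum_l\lambda_l|\mathcal C_l|\le\sum_i(a_i+a_i')$, which has mean two. Hence the supremum over $U$ of the modulus of (2.8) has mean at most $4b\Omega_N+4/N$.

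Let $\gamma$ be the conditional mean of $\gamma'$ given the $(X_i,\delta_i)$. The conditional mean of $a_i'$ is $1/N$, so $E\,D(\gamma)\le4b\Omega_N+4/N$. Now use (2.3). $\square$

**Proof of Theorem 2.1.** When nobody responds, the error is at most $1=D(\widehat\gamma)$. Otherwise write $\widehat G-G=S_N+T_N+Q_N$, where

$$S_N(y)=\sum_i\widehat\gamma_i\{I(Y_i\le y)-G(y|X_i)\},$$

$$T_N(y)=\sum_i(\widehat\gamma_i-N^{-1})G(y|X_i),$$

$$Q_N(y)=N^{-1}\sum_iG(y|X_i)-G(y).$$

By (2.1), Lemma 2.1 applies to $S_N$ given the covariates and indicators. By Condition (2), the function $1-G(y|x)=\int_0^1I\{1-G(y|x)>u\}\,du$ is an average of indicators of upper sets. Since $\sum_i\widehat\gamma_i=1$, this gives $\sup_y|T_N(y)|\le D(\widehat\gamma)$.

The process $Q_N$ is the conditional mean of the centered complete-data empirical distribution function. Thus $E\sup_y|Q_N|\le4N^{-1/2}$, and bounded differences give $P\{\sup_y|Q_N|>(4+t)N^{-1/2}\}\le e^{-2t^2}$. As $\|\widehat\gamma\|\ge N^{-1/2}$, we obtain (2.5) and the first inequality in (2.6).

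Take $\gamma$ from Lemma 2.2 with $\varepsilon=1$, and let $s=\sum_i\gamma_i$. The choice $U=\mathcal X$ shows that $|s-1|\le D(\gamma)$. If $D(\gamma)\le1/2$, then $\gamma/s$ is an admissible probability vector, and

$$D(\gamma/s)\le2D(\gamma),\qquad\|\gamma/s\|\le\|\gamma\|/\{1-D(\gamma)\}.\tag{2.9}$$

If $D(\gamma)>1/2$, use $D(\widehat\gamma)+\|\widehat\gamma\|\le2$. In both cases $D(\widehat\gamma)+\|\widehat\gamma\|\le C\{D(\gamma)+\|a\|\}$. Taking expectations completes the proof. $\square$

**Remark 2.1.** The half-width in (2.5) is computed from the data, and the band is valid even if $p$ vanishes on a whole region. Inverting it gives simultaneous confidence intervals for all quantiles.

**Remark 2.2.** Balancing estimators are commonly analyzed by using $a$ itself as the comparison vector and bounding $D(a)$ by empirical process theory. That can lose a square root. Suppose $X$ consists of a scalar score and one of $k\le N$ equally likely unordered categories, with $p=1/2$. Then $E\,D(a)$ is at least of order $(k/N)^{1/2}$, whereas $\rho_N$ is of order $N^{-1/2}+k/N$.

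When $p$ is bounded below, a simple imputation removes the logarithm from (2.6). Using only the covariates, partition the whole sample into as many chains as its width. Give each nonrespondent the response of the last respondent before it in its chain, or the value zero if there is none. Let $\widehat G_H$ be the empirical distribution function of the completed sample.

**Theorem 2.2.** *Assume Condition* (2) *and $p\ge p_*>0$. Then*

$$E\sup_y|\widehat G_H(y)-G(y)|\le Cp_*^{-1}\{N^{-1/2}+W(N)/N\}.$$

**Proof.** Condition on the covariates, and let $w$ be the width. Number the units of one chain in increasing order, and let $R_l$ be the number of consecutive nonrespondents starting at position $l$. Since $P(R_l\ge j)\le(1-p_*)^j$, we have $E(1+R_l)^2\le2/p_*^2$ and $E\exp(p_*R_l/2)\le2$.

Let $G_1$ be the conditional mean of $\widehat G_H$ given also the indicators, and let $G_2(y)=N^{-1}\sum_iG(y|X_i)$. A respondent at position $l$ has weight $(1+R_{l+1})/N$. Lemma 2.1 therefore gives $E\sup_y|\widehat G_H-G_1|\le C/(p_*N^{1/2})$.

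Put $\Delta_l=G(y|X_{l-1})-G(y|X_l)$ for $l\ge2$. These numbers are nonnegative and sum to at most one. By telescoping, the chain contributes at most $Z=R_1+\sum_{l\ge2}\Delta_lR_l$ to $N|G_1(y)-G_2(y)|$. Convexity gives $E\exp(p_*Z/4)\le2$. The chains are independent, so

$$E\exp\{p_*N|G_1(y)-G_2(y)|/4\}\le2^w,$$

and the same holds for left limits.

Both $G_1$ and $G_2$ are distribution functions. Their uniform distance thus exceeds by at most $1/N$ the largest difference at, or just below, the $j/N$ quantiles of $G_2$, $1\le j<N$. Consequently

$$E\sup_y|G_1-G_2|\le N^{-1}+4\{w\log2+\log(2N)\}/(p_*N).$$

Average over the covariates, and recall that $G_2-G=Q_N$. $\square$

## 3. Asymptotic Normality and Efficiency

In this section the law of $(X,Y,\delta)$ is fixed. Define

$$\psi_y(X,Y,\delta)=\frac{\delta}{p(X)}\{I(Y\le y)-G(y|X)\}+G(y|X)-G(y).$$

Its variance is

$$\sigma^2(y)=E\Big[\frac{G(y|X)\{1-G(y|X)\}}{p(X)}\Big]+\operatorname{Var}\,G(y|X).\tag{3.1}$$

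This is the variance found by Cheng and Chu (1996), and it is the efficiency bound of the unrestricted MAR model (Hahn (1998)).

**Theorem 3.1.** *Assume Conditions* (2) *and* (3), *and $\mathcal I=E[1/p(X)]<\infty$. Suppose that the order is total, or that $\Omega_N\log N=o(N^{-1/2})$. Then*

$$\sup_y\Big|\widehat G(y)-G(y)-N^{-1}\sum_i\psi_y(X_i,Y_i,\delta_i)\Big|=o_P(N^{-1/2}),\tag{3.2}$$

*and $N^{1/2}(\widehat G-G)$ converges weakly in $\ell^\infty(\mathbb R)$ to a centered Gaussian process with covariance $E\psi_y\psi_{y'}$. If $G$ has a positive derivative at its $q$th quantile $\xi_q$, $0<q<1$, then $N^{1/2}\{\widehat G^{-1}(q)-\xi_q\}$ is asymptotically normal with mean zero and variance $\sigma^2(\xi_q)/G'(\xi_q)^2$.*

**Proof.** The law of large numbers gives $N\|a\|^2\to\mathcal I$. We first show that

$$N\{D(\widehat\gamma)^2+\|\widehat\gamma\|^2\}\le\mathcal I+o_P(1).\tag{3.3}$$

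If $\Omega_N\log N=o(N^{-1/2})$, this follows from Lemma 2.2 and (2.9), because $\varepsilon$ is arbitrary.

Suppose instead that the order is total, and fix $\eta>0$. Apply the construction of Lemma 2.2 to the units with $p(X_i)\ge\eta$. Their antichains have weight at most $1/(N\eta)$, so they contribute $O_P(\log N/N)$ to the discrepancy.

Number the other units $1,\ldots,n$ in increasing order, with response probabilities $p_i$. Divide them into groups by starting a new group at each respondent. Give each respondent the size of its group divided by $N$ as its weight. Let $g^2$ be the sum of the squared group sizes, including any initial group without a respondent. These weights have norm at most $g/N$ and contribute at most $g/N$ to the discrepancy.

Given the covariates, units $i<j$ share a group with probability $K_{ij}=\prod_{i<l\le j}(1-p_l)$. Considering the last respondent before $j$ and the first one after $i$ gives $\sum_{i<j}p_iK_{ij}\le1$ for each $j$, and $\sum_{j>i}p_jK_{ij}\le1$ for each $i$. Since $2\le p_i/p_j+p_j/p_i$, the conditional mean of $g^2$ satisfies

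$$n+2\sum_{i<j}K_{ij}\le n+2\sum_ip_i^{-1}\le3\sum_ip_i^{-1}.$$

Thus $Eg^2/N\le3E[I\{p(X)<\eta\}/p(X)]$. Combining the two sets of weights and using (2.9) bounds the left side of (3.3) by $(1+\varepsilon)^2\mathcal I+Cg^2/N+o_P(1)$. Letting $\varepsilon$ and $\eta$ decrease to zero proves (3.3).

Next we show that

$$N\sum_i\widehat\gamma_ia_i=\sum_i\widehat\gamma_i/p(X_i)\to\mathcal I\quad\text{in probability}.\tag{3.4}$$

Borel upper sets are closed under intersection, and they generate the Borel $\sigma$-field by Condition (1). Hence for each $\varepsilon>0$ there is a finite linear combination $h$ of their indicators with $E[p(h-1/p)^2]\le\varepsilon^2$. By (3.3), $D(\widehat\gamma)\to0$, so $\sum_i\widehat\gamma_ih(X_i)\to Eh(X)$ in probability. The Cauchy-Schwarz inequality gives $|Eh(X)-\mathcal I|\le\varepsilon\mathcal I^{1/2}$ and

$$\Big|\sum_i\widehat\gamma_i(h-1/p)(X_i)\Big|\le\|\widehat\gamma\|\Big\{\sum_i\delta_i(h-1/p)^2(X_i)\Big\}^{1/2}\le\varepsilon\mathcal I^{1/2}+o_P(1).$$

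This proves (3.4).

Expanding the square and using (3.3) and (3.4), we find that

$$N\{D(\widehat\gamma)^2+\|\widehat\gamma-a\|^2\}=o_P(1).$$

Hence $\sup_y|T_N|=o_P(N^{-1/2})$. By Lemma 2.1, replacing $\widehat\gamma$ by $a$ changes $S_N$ by $o_P(N^{-1/2})$, uniformly in $y$. This gives (3.2).

Each of the families $\delta I(Y\le y)/p(X)$, $\delta G(y|X)/p(X)$ and $G(y|X)$ is monotone in $y$ with a square-integrable envelope. Their $L^2$ bracketing numbers are therefore $O(\varepsilon^{-2})$, and weak convergence follows from van der Vaart (1998, Theorem 19.5).

Continuity of $G$ at $\xi_q$ makes $y\mapsto\psi_y$ continuous there in $L^2$, so the limit process is almost surely continuous at $\xi_q$. The last assertion follows from the delta method for quantiles (van der Vaart (1998, Lemma 21.3)). $\square$

**Remark 3.1.** For scalar $X$, the theorem needs no density, continuity or lower bound on $p$. The requirement $\mathcal I<\infty$ is stronger than finiteness of (3.1) at a single $y$. The two are equivalent when $G(y|X)$ stays away from zero and one.

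## 4. The Minimax Risk

Fix a law $F_0$ on $\mathcal X$ and a Borel function $p_0:\mathcal X\to(0,1]$. Both may depend on $N$. Let $\mathcal P(F_0,p_0)$ consist of all laws that satisfy (2.1), Condition (2), and

$$F\le2F_0,\qquad p\ge p_0/2.$$

For uniform $F_0$ and constant $p_0$, these are the familiar assumptions of a bounded density and a response probability bounded below. Write $\rho_N^0=\rho_N(F_0,p_0)$, and let $W_0$ be the expected width under $F_0$. The lower bound needs one more condition, involving a number $B\ge1$:

(4) $W_0(M)/M\le1/(8N)$ for some integer $M\le N^B$.

**Theorem 4.1.** *The estimator* (2.4) *satisfies*

$$\sup_{\mathcal P(F_0,p_0)}E\sup_y|\widehat G(y)-G(y)|\le C\rho_N^0\log N.\tag{4.1}$$

*If Condition* (4) *holds and $N$ exceeds an absolute constant, then every estimator $\widetilde G$, even one that uses $F_0$ and $p_0$, satisfies*

$$\sup_{\mathcal P(F_0,p_0)}P\Big\{\sup_y|\widetilde G(y)-G(y)|\ge\frac{c\rho_N^0}{B\log^5N}\Big\}\ge\frac14.\tag{4.2}$$

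Condition (4) does not involve $p_0$. It holds with a fixed $B$ for all large $N$ if $W_0(n)=O(n^{1-\zeta})$ for some $\zeta>0$; examples are given in Remark 4.1.

The difficulty in proving (4.2) is that the antichain in $\Omega_N$ is chosen after the sample is seen, whereas a least favorable law must be fixed in advance. Lemma 4.1 bridges this gap. It turns large sample antichains into many fixed regions on which a monotone function can be switched on and off separately. Its proof is in the Appendix.

**Lemma 4.1.** *Assume Condition* (4) *and $N\ge3$. Let $S$ be a Borel set on which $p_0\le\pi\le1$. Let $\omega$ be the expected width, under $(F_0,p_0)$, of the set of respondents with covariates in $S$. Then there are $k\ge0$ Borel upper sets $U_1,\ldots,U_k$ such that the sets $E_l=S\cap U_l\setminus\bigcup_{j\ne l}U_j$ satisfy*

$$F_0(E_l)\ge t_0:=\frac{\log^2N}{N\pi},\qquad\text{and}\qquad\omega\le CB(k+1)\log^3N.$$

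On these regions we use priors with matching moments. This device is due to earlier authors. See Wu and Yang (2019), Ma, Zhu, Jiao and Wainwright (2022), and Zeng, Balakrishnan, Han and Kennedy (2024) for discrete problems, and Aronow and Lopatto (2026) for rough random designs.

**Lemma 4.2.** *For every integer $L\ge2$ there is a random pair $(s,\tau)$ with $1/(12L)\le s\le L/12$ and $\tau\in\{-1,1\}$ such that*

$$E\tau\ge1/9,\qquad E(\tau s^j)=0\quad(j=1,\ldots,L).$$

**Proof.** By the extremal property of Chebyshev polynomials, a polynomial of degree at most $L$ that is bounded by one on this interval has modulus at most $\{(L+1)/(L-1)\}^L\le9$ at zero. The constant one is therefore at uniform distance at least $1/9$ from the span of $s,\ldots,s^L$. The Hahn-Banach and Riesz theorems give a signed measure of total variation one that annihilates this span and has total mass at least $1/9$. Draw $s$ from its variation measure, and let $\tau$ be its sign at $s$. $\square$

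**Proof of Theorem 4.1.** The function $\Psi(v)=A(v)+\|v\|$ is increasing, positively homogeneous and subadditive on nonnegative vectors.

*Step 1. The upper bound.* Take a law in the class. Retaining each respondent with probability $p_0/(2p)$ produces the Horvitz-Thompson vector for $p_0/2$, and its conditional mean is $a$. Jensen's inequality and then monotonicity give

$$\rho_N(F,p)\le\rho_N(F,p_0/2)\le2\rho_N(F,p_0).$$

The law $F_0$ is an equal mixture of $F$ and another law. Among $2N$ draws from $F_0$, at least $N$ come from $F$ with probability at least $1/2$. Monotonicity and subadditivity give $\rho_N(F,p_0)/2\le2\rho_N^0$. Thus $\rho_N(F,p)\le8\rho_N^0$, and (4.1) follows from (2.6). The same mixture argument shows that $W(N)\le4W_0(N)$.

*Step 2. Localization.* Let $O_1,O_2,\ldots$ be the separating upper sets of Condition (1). The function $\varphi(x)=\sum_j3^{-j}I(x\in O_j)$ is increasing and one-to-one. Divide $\mathcal X$ into the three sets on which $\varphi$ is below, equal to, or above an $F_0$-median. Each has $F_0$-measure at most $1/2$ or is a single point.

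Let $J=\lceil\log_2N\rceil$. Intersect these three sets with the levels $\{2^{-j-1}<p_0\le2^{-j}\}$, $0\le j<J$, and with the last level $\{p_0\le2^{-J}\}$, to which we give the index $j=J$. For a resulting piece $S$, define $V^S$ and $\Omega^S$ as in (2.2) under $(F_0,p_0)$, keeping only the units with $X_i\in S$. By subadditivity, some piece satisfies

$$V^S+\Omega^S\ge\rho_N^0/\{3(J+1)\}.\tag{4.3}$$

Fix this piece. Let $K$ be the one of the three sets that contains it, let $j$ be its level, and put

$$\pi=2^{-j},\qquad m=F_0(S),\qquad v=\min\{m,(m/(N\pi))^{1/2}\}.$$

We say that a point lies above or below $K$ according to its value of $\varphi$. All responses constructed below are binary, so it suffices to consider estimation of $\theta=P(Y=1)=1-G(1/2)$. Call a number $r$ *unavoidable* if every estimator of $\theta$ errs by at least $r$ with probability at least $1/4$, in the supremum over such laws in the class.

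*Step 3. The number $cv$ is unavoidable.* Let $F$ be $F_0$ conditioned on $K^c\cup S$, and let $p=p_0$. Since $F_0(K\setminus S)\le1/2$, we have $F\le2F_0$. Let $P(Y=1|x)$ be zero below $K$, one above $K$, and $1/2\pm\varepsilon$ on $K$, where $\varepsilon\le1/4$. Both laws belong to the class.

Their values of $\theta$ differ by at least $2m\varepsilon$. The Kullback-Leibler divergence between the observed samples is at most $CNm\pi\varepsilon^2$. Take $\varepsilon=c\min\{1,(Nm\pi)^{-1/2}\}$, with $c$ so small that the total variation distance is at most $1/2$. The two-point testing bound shows that $m\varepsilon=cv$ is unavoidable.

We always have $V^S\le m$ and $\Omega^S\le m$. On the last level $v=m$, so (4.2) follows from (4.3). On any other level $p_0>\pi/2$, and hence

$$V^S\le2v,\qquad\Omega^S\le\min\{m,2\omega/(N\pi)\},\tag{4.4}$$

with $\omega$ as in Lemma 4.1. If $K$ is a single point, then $\Omega^S\le V^S$ and we are again done. We may therefore assume (4.4) and $F_0(K)\le1/2$. It remains to show that $c\Omega^S/(B\log^4N)$ is unavoidable.

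Apply Lemma 4.1, and put $L=\lceil2\log_2N\rceil$. Let $C_1$ be a large absolute constant, fixed in Step 5. If $k<C_1L^4$, then $\omega\le CB\log^7N$. Also $\omega\le N\pi m$, so $\omega\le(\omega N\pi m)^{1/2}$, and (4.4) gives

$$\Omega^S\le CB^{1/2}(\log N)^{7/2}v.$$

The bound already obtained then suffices. From now on, let $k\ge C_1L^4$.

*Step 4. Two priors.* Draw independent pairs $(s_l,\tau_l)$, $l\le k$, from Lemma 4.2, and put $u=1/(12L\pi)$. Define a measure $\nu$ as follows. It equals $F_0$ outside $K$. On $E_l$ it is proportional to $F_0$, with mass $(u+s_l)/(4N)$. It vanishes on the rest of $K$.

For large $N$, the mass assigned to $E_l$ is at most $t_0$. Thus $\nu\le F_0$ and $1/2\le\nu(\mathcal X)\le1$, so $F=\nu/\nu(\mathcal X)$ satisfies $F\le2F_0$. Put $p=s_l/(u+s_l)$ on $E_l$ and $p=p_0$ elsewhere. On $E_l$ we have $p\ge\pi/(1+\pi)\ge p_0/2$.

Under the prior with sign $\pm$, let $Y$ be the indicator that $X$ belongs to

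$$\{x\text{ above }K\}\cup\Big(K\cap\bigcup_{l:\,\tau_l=\pm1}U_l\Big).$$

This is an upper set, and $Y=(1\pm\tau_l)/2$ on $E_l$. Both priors are therefore supported on the class.

Replace the sample size by a Poisson variable with mean $4N\nu(\mathcal X)\ge2N$. It is at least $N$ with probability tending to one, uniformly over the priors. On that event, any given estimator can be applied to the first $N$ observations.

In the Poisson experiment, the data from the different $E_l$ and from $K^c$ are independent under each prior. The data from $K^c$ have the same law under both priors. So do the nonrespondents in $E_l$, whose number is Poisson with the fixed mean $u$ and is independent of the other counts. Locations within $E_l$ have a fixed law. Only the number of respondents in $E_l$ and their common response can distinguish the priors.

The total variation distance for this pair is

$$\sum_{n\ge1}\Big|E\frac{\tau e^{-s}s^n}{n!}\Big|\le\sum_{j>L}\frac{(L/6)^j}{j!}\le\sum_{j>L}(e/6)^j\le2^{-L}.$$

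Here we expanded $e^{-s}$ and used Lemma 4.2 to remove all terms of degree at most $L$. Since $k\le1/t_0\le N$, the two mixture laws of the data are within $1/N$ in total variation.

*Step 5. Separation.* Let $\alpha$ be the $F_0$-measure of the set above $K$, and let $\beta=F_0(K^c)\ge1/2$. Under the prior with sign $\pm$, we have $\theta=(\alpha+T_\pm)/(\beta+T)$, where

$$T=\sum_l\frac{u+s_l}{4N},\qquad T_\pm=\sum_l\frac{(u+s_l)(1\pm\tau_l)}{8N}.$$

Put $\theta_\pm=(\alpha+ET_\pm)/(\beta+ET)$. Because $E(\tau s)=0$ and $E\tau\ge1/9$,

$$\theta_+-\theta_-\ge\Delta:=ku/(36N).$$

Independence of the pairs and the bound $s_l\le uL^2$ give

$$E|\theta-\theta_\pm|\le2E|T_\pm-ET_\pm|+2E|T-ET|\le k^{1/2}u(1+L^2)/N.$$

Choose $C_1$ so large that Markov's inequality gives $P(|\theta-\theta_\pm|>\Delta/4)\le1/10$.

Consider the test that selects whichever of $\theta_+$ and $\theta_-$ is nearer to the estimate. It is correct if $|\theta-\theta_\pm|\le\Delta/4$ and the estimation error is below $\Delta/4$. By Step 4, its average error probability is at least $(1-1/N)/2$. For some law in the class, the estimation error is therefore at least $\Delta/4$ with probability at least $1/2-1/10-o(1)$. Hence $\Delta/4$ is unavoidable for large $N$. By Lemma 4.1 and (4.4),

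$$\frac\Delta4\ge\frac{ck}{N\pi\log N}\ge\frac{c\,\omega}{BN\pi\log^4N}\ge\frac{c\,\Omega^S}{B\log^4N}.$$

Together with Step 3 and (4.3), this proves (4.2). $\square$

We now evaluate the risk in three examples. For the uniform law on $[0,1]^d$ with the coordinatewise order,

$$W_0(n)\asymp n^{1-1/d}.\tag{4.5}$$

Brightwell (1992) proved that the width has this order with probability tending to one. The result carries over to the mean because, by the Efron-Stein inequality, the variance of the width is at most its mean.

**Corollary 4.1.** *Let $F_0$ be uniform on $[0,1]^d$ with the coordinatewise order, and fix $d\ge1$ and $r>0$. Let $\mathcal R_N$ be the minimax expected Kolmogorov distance over $\mathcal P(F_0,p_0)$. In* (b) *and* (c), *set $p_0=1$ on the null set where the formula vanishes.*

(a) *If $p_0$ is a fixed constant, then $\mathcal R_N\asymp N^{-1/2}$ for $d\le2$, and $\mathcal R_N=N^{-1/d+o(1)}$ for $d\ge3$.*

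(b) *If $p_0(x)=x_1^r$, then $\mathcal R_N=N^{-1/\max(2,\,d,\,1+r)+o(1)}$.*

(c) *If $p_0(x)=|\bar x-1/2|^r$, where $\bar x$ is the average coordinate, then $\mathcal R_N=N^{-1/\max(2,\,d+r)+o(1)}$.*

**Proof.** Condition (4) follows from (4.5). In (a), $\rho_N^0\asymp N^{-1/2}+N^{-1/d}$, so Theorem 4.1 covers $d\ge3$. For $d\le2$, Theorem 2.2 and $W\le4W_0$ give the upper bound. A binary response independent of $X$ gives the lower bound of order $N^{-1/2}$.

For (b) and (c) we evaluate $\rho_N^0$. Divide the cube into dyadic shells on which $x_1$, respectively $|\bar x-1/2|$, is of order $m\ge1/N$. There are $O(\log N)$ shells, and the rest of the cube contributes $O(1/N)$. A shell $S$ has measure $O(m)$ and $p_0\asymp m^r$, so

$$V^S\lesssim\min\{m,(Nm^{r-1})^{-1/2}\}\lesssim N^{-1/\max(2,1+r)}.$$

In (b), the shell is a box, and its respondents form a subset of a uniform sample on that box with expected size $O(Nm^{1+r})$. By (4.5),

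$$\Omega^S\lesssim m\min\{1,(Nm^{1+r})^{-1/d}\}\lesssim N^{-1/\max(d,1+r)}.$$

In (c), they form a subset of a uniform sample on the cube with expected size $O(Nm^r)$. Thus

$$\Omega^S\lesssim\min\{m,(Nm^r)^{-1/d}\}\le N^{-1/(d+r)}.$$

For the reverse inequalities, (2.3) supplies the orders $N^{-1/2}$ and $N^{-1/d}$. In (b), take $m=N^{-1/(1+r)}$. With probability bounded away from zero there is a respondent with $x_1\le m$, and its weight is at least $m$.

In (c), take $m=N^{-1/(d+r)}$. We can center on the hyperplane $\bar x=1/2$ a number of order $m^{1-d}$ of mutually incomparable cubes of side $m$. Each contains a respondent with probability bounded away from zero, and that respondent has weight at least $m^d$. Hence $\Omega_N\gtrsim m$. Theorem 4.1 now gives (b) and (c). $\square$

In (b) and (c), the probability $F_0(p_0\le t)$ has the same order $t^{1/r}$, yet the rates differ for every $d\ge2$. The dimension and the frequency of small response probabilities therefore do not determine the risk. It also depends on how the sparse region lies relative to the order. The estimator (2.4) attains each of these exponents without knowing $r$ or the location of that region.

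**Remark 4.1.** Condition (4) holds, for a fixed $B$ and large $N$, for every fixed law on $\mathbb R^d$ with continuous marginals whose copula density lies in $L^q$ for some $q>1$. This includes all nonsingular normal laws. Indeed, among $n$ draws, the points where the copula density is at most $T\ge1$ have expected width $O((Tn)^{1-1/d})$. The expected number of other points is $O(nT^{1-q})$. Taking $T$ to be a small power of $n$ gives $W_0(n)=O(n^{1-\zeta})$.

**Remark 4.2.** Under the conditions of (4.2), any band $\widetilde G\pm h$ with coverage at least $0.9$ over the class has $\sup Eh\ge c\rho_N^0/(B\log^5N)$. The band (2.5) is therefore also optimal up to logarithms. Adding independent uniform noise on $(0,1)$ to the binary responses shows that (4.2) remains true when $Y$ is required to be continuous.

**Remark 4.3.** Theorem 4.1 also holds for the mean of a response in $[0,1]$, with estimator $\sum_i\widehat\gamma_iY_i$ and with Condition (2) weakened to monotonicity of $E(Y|X=x)$. The term corresponding to $T_N$ is still at most $D(\widehat\gamma)$, the other two terms are bounded by their variances, and the lower bound used only binary responses.

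## Appendix: Proof of Lemma 4.1

The first half of the proof adapts the encoding method of Kleitman and Winston (1982). The second half is related in spirit to the bipartite Dilworth theorem of Fox (2006).

Let $\Lambda(x)$ be the set of points comparable with $x$. Call a Borel set $H\subset S$ *$t$-sparse* if $F_0\{H\cap\Lambda(x)\}\le t$ for every $x\in H$. Put

$$\kappa=\max\big[1,\ \sup\{F_0(H)/t:\ t\ge t_0,\ H\text{ is }t\text{-sparse}\}\big].$$

Since $t_0\ge1/N$, we have $\kappa\le N$. It suffices to prove

$$\omega\le C\kappa\log^2N\tag{A.1}$$

and to construct the upper sets with

$$k+1\ge c\kappa/(B\log N).\tag{A.2}$$

*Proof of* (A.1). Take an antichain of respondents in $S$. We encode it by a word in the symbols $0,1,\ldots,N$. Start with $H=S$. While $F_0(H)>2\kappa t_0$, put $t=F_0(H)/(2\kappa)$ and make one of two moves.

(i) If a member $i$ of the antichain that has not yet been named satisfies $F_0\{H\cap\Lambda(X_i)\}>t$, write $i$ and replace $H$ by $H\setminus\Lambda(X_i)$.

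(ii) Otherwise, write $0$ and replace $H$ by $\{x\in H:F_0(H\cap\Lambda(x))\le t\}$.

After either move, all unnamed members of the antichain remain in $H$. The set produced by (ii) is $t$-sparse with $t>t_0$, so its measure is at most $\kappa t$, which is half the previous measure. Each move thus multiplies $F_0(H)$ by at most $1-1/(2\kappa)$. The process stops within $\ell=\lceil2\kappa\log N\rceil$ moves.

Now fix a word of length at most $\ell$. There are at most $(N+2)^\ell$ such words. Carrying out its replacements gives a set that depends only on the covariates of the units it names. Let $Z$ be the number of unnamed respondents in this set if its measure is at most $2\kappa t_0$, and zero otherwise.

Given the named covariates, $Z$ is binomial with mean at most $2\kappa t_0N\pi=2\kappa\log^2N$. Therefore $Ee^Z\le\exp(4\kappa\log^2N)$. Every antichain has at most $\ell+\max Z$ members, where the maximum is over words. By Jensen's inequality,

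$$\omega\le\ell+\log\sum_{\text{words}}Ee^Z\le\ell+\ell\log(N+2)+4\kappa\log^2N.$$

This proves (A.1).

*Proof of* (A.2). If $\kappa=1$, take $k=0$. Otherwise choose $t\ge t_0$ and a $t$-sparse set $H$ with $F_0(H)\ge\kappa t/2\ge1/(2N)$. For $x\in H$, put $f(x)=F_0\{z\in H:z\preceq x\}$. With $M$ from Condition (4), let $H_0=\{x\in H:f(x)\le1/(2M)\}$.

Two independent draws from $F_0$ both lie in $H_0$ and are comparable with probability at most $F_0(H_0)/M$. From a sample of size $M$, keep the points in $H_0$ and delete one member of each comparable pair. What remains is an antichain, so

$$W_0(M)\ge MF_0(H_0)-\binom M2\frac{F_0(H_0)}{M}\ge\frac M2F_0(H_0).$$

Condition (4) gives $F_0(H_0)\le1/(4N)\le F_0(H)/2$.

On $H\setminus H_0$, the values of $f$ fall in at most $CB\log N$ dyadic intervals. Hence, for some $h>0$, the set $H_1=\{x\in H:h/2<f(x)\le h\}$ satisfies

$$F_0(H_1)\ge c\kappa t/(B\log N).$$

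Draw a finite Poisson process $z_1,z_2,\ldots$ on $H$ with intensity $F_0/h$. For $x\in H_1$, the number of indices $j$ with $z_j\preceq x$ is Poisson with mean in $(1/2,1]$. It equals one with probability greater than $1/4$. By Fubini's theorem, there is a realization for which the disjoint cells

$$\{x\in H:\ z_j\preceq x,\ \text{and }z_{j'}\not\preceq x\text{ for all }j'\ne j\}$$

have total measure at least $F_0(H_1)/4$. The $j$th cell lies in $H\cap\Lambda(z_j)$, so its measure is at most $t$.

Collect the cells successively into groups of total measure in $[t,2t)$, leaving a remainder of measure less than $t$. The number $k$ of groups satisfies $2t(k+1)\ge F_0(H_1)/4$, which is (A.2). Let $U_l$ be the union of the sets $\{x:z_j\preceq x\}$ over the indices $j$ in group $l$. This is a Borel upper set. Every cell of group $l$ lies in $S\cap U_l$ and meets no other $U_{l'}$. Hence $F_0(E_l)\ge t\ge t_0$. $\square$
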